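# On the Power of Coefficient Strengthening for Mixed 0-1 Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much can be proved by coefficient strengthening (CS) when it is applied repeatedly to arbitrary aggregations of constraints and earlier cuts, with no bound on the size of the coefficients. We first show that if the constraints are clauses on $n$ variables and the strengthening uses the variable bounds, then a refutation with $T$ strengthening steps can be converted into a resolution refutation with at most $n^2(T+1)$ steps. Hence cutting planes with saturation is polynomially equivalent to resolution on clauses, which was known only for polynomially bounded coefficients. We then prove an exponential lower bound for formulations that locally encode an expanding system of linear equations modulo a prime. This bound allows continuous variables, strengthening by linear programming over the initial relaxation, branching on variables, and conflict clauses. It applies to perfect matching and even colouring systems that a single rounding cut refutes, and to single-source network design instances that two rounding cuts solve. Finally, for the convex hull formulation of every finite constraint language, we show that CS refutations have polynomial length if the language has bounded width, and exponential worst-case length otherwise.

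**Keywords:** Coefficient strengthening · Cutting plane · Branch-and-cut · Resolution · Network design

## 1 Introduction

Consider a mixed 0-1 set
$$X=P\cap(\{0,1\}^n\times\mathbb R^m),$$
where $P$ is a polytope contained in the box $B_0=[0,1]^n\times\prod_{j=1}^m[0,u_j]$. A *literal* is one of the functions $x_i$ and $1-x_i$. Fix $B\in\{B_0,P\}$, and let $Q$ be a polytope with $X\subseteq Q\subseteq P$. For an affine function $s$, a literal $\ell$, and $\delta>0$, *coefficient strengthening* (CS) is the rule
$$s\ge0\text{ on }Q,\qquad s\ge\delta\text{ on }B\cap\{\ell=1\}\quad\Longrightarrow\quad s-\delta\ell\ge0\text{ on }X. \tag{1}$$

A *derivation of length $T$* is a sequence $P=Q_0\supseteq\dots\supseteq Q_T$, where $Q_t$ is obtained from $Q_{t-1}$ by adding one cut (1) with $Q=Q_{t-1}$. It is a *refutation* if $Q_T=\varnothing$. We speak of a *box derivation* if $B=B_0$ and of an *LP derivation* if $B=P$. Every box derivation is an LP derivation. Aggregation of inequalities is free of charge, and all coefficients are arbitrary real numbers. A bound on an objective is proved by refuting $P$ together with the opposite inequality.

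Rule (1) is a standard tool of mixed integer programming [2,21]. Chen and Dai [11] proved that its cuts describe the convex hull of the mixed 0-1 knapsack set with a generalized upper bound constraint, and they used these cuts for single-source network design. They also pointed out that the cuts are mixed integer rounding (MIR) inequalities. This raises the question of how much of the strength of rounding is already present in CS, once the rule is applied to the whole problem and iterated.

The same question arises in pseudo-Boolean solving, where the box rule is called *saturation* and is used as an alternative to rounding; see [9]. Vinyals et al. [23] showed that, on clauses, resolution polynomially simulates cutting planes with saturation provided that the coefficients are polynomially bounded. The case of large coefficients was left open. They also proposed several families, including the even colouring systems of [19], as candidates for separating subsystems of cutting planes. Gocht et al. [15] separated saturation from rounding when every addition has to cancel a variable.

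Exponential lower bounds with no such restrictions follow from interpolation [12,13,20]. However, they hold for rounding cuts as well, so they do not distinguish the two rules. For split cuts, the number of *rounds* needed in pure integer programming was recently shown to be polynomial [8]. Here we count individual cuts.

This paper contains three results, none of which restricts the coefficients or the aggregations.

1. On clauses, box refutations and resolution refutations have the same minimum length up to a polynomial factor (Theorem 1). This settles the case left open in [23].
2. If $P$ locally encodes an expanding system of $N$ linear equations modulo a prime, in the sense of Definition 1, then every LP refutation has length $2^{\Omega(N)}$ (Theorem 2). This covers perfect matching and even colouring on suitable graphs, and instances of the network design problem of [11] that are solved by two MIR cuts.
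3. For the convex hull formulation of a finite constraint language, the worst-case length of CS refutations is either polynomial or exponential. It is polynomial exactly for the languages of bounded width (Theorem 3).

Allowing large coefficients matters for the applications. With them, CS simulates branch-and-cut with variable branching, locally valid CS cuts, and conflict clauses (Proposition 1). Our lower bounds therefore hold for all such algorithms.

Section 2 compares CS with branching and resolution. Section 3 proves the lower bound, and Section 4 contains its applications.

**Assumptions and notations.** For a set $F$ of literals, let $r_F=\sum_{\ell\in F}(1-\ell)$ and $Q[F]=Q\cap\{r_F=0\}$. A *clause* is a set $C$ of literals without a complementary pair. We identify it with the inequality $s_C:=\sum_{\ell\in C}\ell-1\ge0$. A *resolution step* derives $(C\cup C')\setminus\{x_i,1-x_i\}$ from clauses $C\ni x_i$ and $C'\ni 1-x_i$. A resolution refutation ends with the empty clause. For a distribution $\mu$ and a function $g$, we write $\mu[g]$ for the expectation of $g$.

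## 2 Coefficient strengthening and resolution

In this section, we first show that CS simulates branching and clause learning. We then show that on clauses the box rule can do no more than resolution.

**Remark 1.** The inequalities of [11] are obtained by box steps. Let $s=b+\sum_i a_ix_i-\sum_{j\in S}y_j$ with $a\ge0$, and suppose that $b_S:=\sum_{j\in S}u_j-b>0$. If $a_i>b_S$, then $s\ge a_i-b_S$ on $B_0\cap\{x_i=1\}$. Thus (1) replaces $a_i$ by $b_S$.

The next observation follows by checking the vertices of $Q$.

**Observation 1.** *Let $Q\subseteq B_0$ be a polytope. If $s\ge0$ on $Q[F]$, then $s+\rho\, r_F\ge0$ on $Q$ for all sufficiently large $\rho$.*

By *branch-and-cut* we mean the following procedure. It keeps a global relaxation, initially $P$, and a tree whose nodes are sets $F$ of literals fixed to one. The root is $F=\varnothing$. The relaxation at a node consists of the global relaxation, the fixings, and the cuts added at this node and at its ancestors. The following operations may be performed in any order.

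- (a) Branch on a binary variable that is not fixed at the node.
- (b) Add a cut (1) at a node $F$, with $Q$ the relaxation at that node and $B[F]$ in place of $B$. Cuts at the root are global.
- (c) Add the clause $r_F\ge1$ globally, for any set $F$ such that the global relaxation has no point with $r_F=0$.
- (d) Close a node $F$ whose relaxation is empty or whose two children are closed, and add $r_F\ge1$ globally.

The procedure stops when the root is closed.

**Proposition 1.** *If branch-and-cut stops after $k$ operations, then $P$ has a refutation of length at most $nk$ with the same choice of $B$.*

*Proof.* We build a derivation whose current polytope $Q$ lies in the global relaxation, and such that $Q[F]$ lies in the relaxation at every node $F$. Operation (a) needs no step.

In (b), Observation 1 shows that $s+\rho r_F$ satisfies both hypotheses of (1) for large $\rho$. The resulting cut agrees with $s-\delta\ell\ge0$ on $Q[F]$.

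In (c) and (d), we have $Q[F]=\varnothing$. For a node with two closed children, this follows by adding their clauses. Hence $\rho r_F-1\ge0$ on $Q$ for some $\rho>1$. Apply the box rule with $\delta=\rho-1$ to each literal $1-\ell$, $\ell\in F$. This gives $r_F\ge1$ in at most $n$ steps. At the root, this inequality reads $0\ge1$. $\square$

For the rest of this section let $m=0$. For a set $\Gamma$ of clauses, let
$$P(\Gamma)=\{x\in[0,1]^n: s_C(x)\ge0,\ C\in\Gamma\}.$$
Every affine function has a *normal form* $s=\sum_\ell a_\ell\,\ell-A$, where $a\ge0$ and no two complementary literals both have a positive coefficient. For $A>0$, its *saturation* is
$$s^*=\sum_\ell\min\{a_\ell,A\}\,\ell-A .$$

The idea of representing an inequality by a collection of clauses is due to [23]. In the next lemma we give the clauses real weights, so that their number does not depend on $A$.

**Lemma 1.** *Let $s=\sum_\ell a_\ell\ell-A$ be in normal form, with $A>0$ and $s\ge0$ on $P(\Gamma)$. With at most $n^2$ resolution steps, one can derive from $\Gamma$ a set of clauses with weights $\lambda_C>0$ such that*
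$$\sum_C\lambda_C=A\qquad\text{and}\qquad\sum_{C\ni\ell}\lambda_C\le a_\ell\quad\text{for every literal }\ell. \tag{2}$$

*Proof.* By Farkas' lemma,
$$s=\sum_C\lambda_Cs_C+h,\qquad \lambda\ge0,\qquad h\ge0\text{ on }[0,1]^n, \tag{3}$$
where the sum is over $\Gamma$ and $h$ is affine. This also holds if $P(\Gamma)=\varnothing$, since then the function $-1$ has such a representation. By Carathéodory's theorem, we may assume that at most $n+1$ clauses have positive weight. Call these clauses *active*.

We treat the variables one at a time. Suppose that $C\ni x_i$ and $C'\ni1-x_i$ are active, and let $C''=(C\cup C')\setminus\{x_i,1-x_i\}$. Then
$$s_C+s_{C'}=s_{C''}+\sum_{\ell\in C\cap C'}\ell .$$
Hence we can move the weight $\min\{\lambda_C,\lambda_{C'}\}$ from both $C$ and $C'$ to $C''$ and preserve (3). If $C''$ contains a complementary pair, then $s_{C''}\ge0$ on the cube and we absorb it into $h$.

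This operation does not increase the number of active clauses, and it decreases the number of those that involve $x_i$. After at most $n$ operations, $x_i$ occurs with at most one sign, and later operations preserve this property. So after at most $n^2$ resolution steps, no variable occurs with both signs in the active clauses.

Let $b_\ell=\sum_{C\ni\ell}\lambda_C$ and $L=\{\ell:b_\ell>a_\ell\}$. The set $L$ has no complementary pair. Evaluate (3) at a vertex of the cube where the literals in $L$ equal one and all other literals with $a_\ell>0$ equal zero. We obtain
$$\sum_{\ell\in L}a_\ell-A\ \ge\ \sum_{\ell\in L}b_\ell-\sum_C\lambda_C .$$
Now, for each $\ell\in L$, decrease the weights of the clauses containing $\ell$ until their sum is at most $a_\ell$. This removes a total weight of at most $\sum_{\ell\in L}(b_\ell-a_\ell)$, so a weight of at least $A$ remains. Scaling down gives (2). $\square$

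**Theorem 1.** *Let $\Gamma$ be a set of clauses on $n$ variables. If $P(\Gamma)$ has a box refutation of length $T$, then $\Gamma$ has a resolution refutation with at most $n^2(T+1)$ steps. This remains true if passing from $s$ to $s^*$ is counted as one step. Conversely, a resolution refutation with $T$ steps gives a box refutation of length at most $nT$.*

*Proof.* We construct sets $\Gamma=\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ with $P(\Gamma_t)\subseteq Q_t$. Let step $t$ use $s$, $\ell$, and $\delta$, with $s$ in normal form. Then $s\ge0$ on $P(\Gamma_{t-1})$.

If $A\le0$, then $s-\delta\ell\ge0$ on both facets $\{\ell=0\}$ and $\{\ell=1\}$ of the cube. It therefore holds on the whole cube, and we take $\Gamma_t=\Gamma_{t-1}$.

If $A>0$, let $\Gamma_t$ be obtained by adding the clauses derived in Lemma 1. The minimum of $s$ on the facet $\{\ell=1\}$ is $a_\ell-A$, so $a_\ell-\delta\ge A$. By (2), the clauses containing a literal $\ell'$ have total weight at most $\min\{a_{\ell'},A\}$. Consequently,
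$$s-\delta\ell\ \ge\ s^*\ \ge\ \sum_C\lambda_Cs_C\ \ge\ 0\qquad\text{on }P(\Gamma_t).$$

In the end $P(\Gamma_T)=\varnothing$, and we apply Lemma 1 to $s=-1$. By (2), the clause that it provides is empty.

For the converse, note that each resolution step is an operation of type (c). $\square$

Thus all resolution lower bounds, such as the one for the pigeonhole clauses [17], hold for cutting planes with saturation, whatever the size of the coefficients.

**Remark 2.** Theorem 1 fails for LP refutations. If $P$ contains the constraints $x_i+x_j\le1$ for $i<j\le k$, then $1-\sum_{i<j}x_i$ equals one on $P\cap\{x_j=1\}$. Hence $k$ LP steps give the clique inequality $\sum_{i\le k}x_i\le1$, and the pigeonhole clauses have short LP refutations. The lower bound in the next section therefore needs a different argument.

## 3 Lower bound

In this section, we consider LP derivations for general mixed 0-1 sets. Fix a prime $p$, integers $d\ge3$ and $D\ge1$, and $0<\alpha<1$. Consider linear equations over $\mathbb F_p$, indexed by a set $I$ with $|I|=N$. Equation $i$ has nonzero coefficients on a set $V_i$ of exactly $d$ unknowns, and each unknown occurs in at most $D$ equations.

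For $S\subseteq I$, let $V(S)=\bigcup_{i\in S}V_i$, and let $\mathrm{Sol}(S)$ be the set of assignments to $V(S)$ that satisfy the equations in $S$. The system is *expanding* if
$$|V(S)|\ge\tfrac{19}{20}\,d\,|S|\qquad\text{whenever }|S|\le\alpha N. \tag{4}$$
Two equations *meet* if they share an unknown. Each equation meets at most $\Delta:=dD$ equations, itself included. Throughout, the system is expanding and $N$ is large in terms of $p,d,D,\alpha$.

Let $\mathcal M$ be the polytope of all families $\mu=(\mu_i)_{i\in I}$, where $\mu_i$ is a probability distribution on $\mathrm{Sol}(i)$, and any two distributions $\mu_i,\mu_k$ have the same marginal on $V_i\cap V_k$.

**Definition 1.** The polytope $P$ *locally encodes* the system if there is an affine map $\Phi:\mathcal M\to P$ with the following property. For each binary variable $x_j$, there are $i\in I$ and $E\subseteq\mathrm{Sol}(i)$ such that the $x_j$-coordinate of $\Phi(\mu)$ equals $\mu_i(E)$ for all $\mu\in\mathcal M$.

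We shall exhibit a family of points of $\Phi(\mathcal M)$ that survives a given short derivation. The points come from the usual local distributions of expanding linear systems [16,22], with a closure operation in the spirit of [1]. As in resolution lower bounds [6,7], a restriction disposes of the wide cuts, and for the other cuts we release some fixed unknowns. The new difficulty is that a cut may involve all variables, at very different scales. We handle it by measuring width relative to a residual right-hand side, defined in (7) below.

Let
$$\varphi(S)=|V(S)|-\tfrac d2|S|,\qquad K=\tfrac15\alpha dN .$$
Call $S$ *closed* if $|S|\le\alpha N$, $\varphi(S)\le K$, and $|V_k\cap V(S)|\le d/2$ for every $k\notin S$.

**Observation 2.** *Let $|S|\le\alpha N$.*

- (i) *At least $\frac9{10}d|S|$ unknowns occur in exactly one equation of $S$.*
- (ii) *If $\varphi(S)\le K$, then $|S|\le\frac49\alpha N$, and $S$ is contained in a closed set.*

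*Proof.* The number in (i) is at least $2|V(S)|-d|S|$, so (i) follows from (4). Inequality (4) also gives $\varphi(S)\ge\frac9{20}d|S|$, which is the size bound in (ii). Now repeatedly add to $S$ an equation with more than $d/2$ unknowns in $V(S)$. Each addition decreases $\varphi$, so the size bound continues to hold, and the process ends with a closed set. $\square$

A *state* is a pair $(S,\sigma)$ with $S$ closed and $\sigma\in\mathrm{Sol}(S)$. For $Y\subseteq I$, let $\nu^\sigma_Y$ be the uniform distribution on the elements of $\mathrm{Sol}(S\cup Y)$ that extend $\sigma$.

**Lemma 2.** *Let $(S,\sigma)$ be a state, and let $Y_0\subseteq Y\subseteq I$ with $|Y_0|\le2$ and $|Y|\le\alpha N$. Then $\nu^\sigma_Y$ is well defined, and its marginal on $V(S\cup Y_0)$ is $\nu^\sigma_{Y_0}$.*

*Proof.* Let $Z$ be a nonempty subset of $Y\setminus(S\cup Y_0)$, and consider the unknowns that occur in exactly one equation of $Z\cup Y_0$. At most $d|Y_0|$ of them lie in $V(Y_0)$. Since $S$ is closed, at most $d|Z|/2$ of the others lie in $V(S)$. By Observation 2(i), the number that remain is at least
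$$\tfrac9{10}d(|Z|+|Y_0|)-d|Y_0|-\tfrac12d|Z|\ \ge\ \tfrac15d>0 .$$
Hence the coefficient rows of $Y\setminus(S\cup Y_0)$, restricted to the unknowns outside $V(S\cup Y_0)$, are linearly independent. Every assignment to $V(S\cup Y_0)$ therefore has the same positive number of extensions that satisfy these equations. The case $Y_0=\varnothing$ shows that $\nu_Y^\sigma$ is well defined, and the general case gives the marginal. $\square$

For a state $(S,\sigma)$, let $\mu^\sigma_k$ be the uniform distribution on the solutions of equation $k$ that agree with $\sigma$. Lemma 2, applied to pairs of equations, shows that $\mu^\sigma\in\mathcal M$.

Now suppose that $P$ locally encodes the system, and fix an LP derivation of length $T$. Consider step $t$, with data $s,\ell,\delta$. We suppress the index $t$ in what follows. By Definition 1, there are $i\in I$ and $E\subseteq\mathrm{Sol}(i)$ such that $1-\ell=\mu_i(E)$ at $\Phi(\mu)$.

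By Observation 1, there is $A>0$ such that
$$g:=s-\delta+(A+\delta)(1-\ell)\ge0\qquad\text{on }P .$$
Then $g\circ\Phi\ge0$ on $\mathcal M$. The only inequalities that define $\mathcal M$ are nonnegativity constraints. So Farkas' lemma gives functions $g_k:\mathrm{Sol}(k)\to\mathbb R_+$ with $g(\Phi(\mu))=\sum_k\mu_k[g_k]$ on $\mathcal M$, where a nonnegative constant term has been absorbed into one $g_k$. The cut added in step $t$ thus has the value
$$(s-\delta\ell)(\Phi(\mu))=\sum_{k\in I}\mu_k[g_k]-A\,\mu_i(E),\qquad\mu\in\mathcal M. \tag{5}$$

Let $J$ be the set of equations that meet $i$. For a state $(S,\sigma)$ with $q:=\mu_i^\sigma(E)>0$, condition $\nu^\sigma_{\{i,k\}}$ on the event $E$, and denote the marginal on $V_k$ by $\mu_k^{\sigma|E}$. By Lemma 2,
$$q\,\mu_k^{\sigma|E}\le\mu_k^\sigma\quad\text{for }k\in J,\qquad\qquad\mu_k^{\sigma|E}=\mu_k^\sigma\quad\text{for }k\notin J. \tag{6}$$
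Define the *residual* of the state by
$$R=A-\sum_{k\in J}\mu_k^{\sigma|E}[g_k]. \tag{7}$$
Both $q$ and $R$ depend only on the partial assignment that $\sigma$ induces on $V(J)$. Hence each step has at most $(p+1)^{d\Delta}$ different residuals.

For a step $t$ and a positive residual $R$ of this step, put
$$\omega_k=\min\Big\{1,\ \frac{\max g_k}{R}\Big\}\quad(k\notin J),\qquad\omega_k=0\quad(k\in J).$$
We call the pair $(t,R)$ *wide* if $\sum_k\omega_k\ge\beta N$. The constants that we use are
$$\beta=\frac{\alpha p^{-d}}{20\Delta},\qquad c=\frac{\beta^2p^{-d}}{16\Delta^2}.$$

**Lemma 3.** *If $T\le2^{cN}$, there is a state $(S_0,\sigma_0)$ with $|S_0|\le\alpha N/10$ such that every wide pair satisfies*
$$\sum_{k\in S_0\setminus J}g_k(\sigma_0|_{V_k})\ge R .$$

*Proof.* If there is no wide pair, take $S_0=\varnothing$. Otherwise we build $S_0$ in $r=\lfloor\beta N/(2\Delta^2)\rfloor$ rounds. Call $k$ *available* if no equation meets both $k$ and a member of the current set $S_0$. At most $\Delta^2r\le\beta N/2$ equations are unavailable. So for every wide pair, the available equations have total $\omega$-weight at least $\beta N/2$.

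In each round we add an available equation $k$ together with a solution $z\in\mathrm{Sol}(k)$. The *gain* of a wide pair in this round is $\min\{1,g_k(z)/R\}$ if $k\notin J$, and zero otherwise. If $k$ and $z$ are chosen uniformly at random, the expected gain of each wide pair is at least $\beta p^{-d}/2$.

Let $\Psi$ be the sum, over all wide pairs, of $\exp(-\text{total gain})$. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, some choice of $k$ and $z$ multiplies $\Psi$ by at most $1-\beta p^{-d}/4$. After $r$ such choices,
$$\Psi\le T(p+1)^{d\Delta}\exp(-r\beta p^{-d}/4)\le e^{-1}.$$
Every wide pair then has total gain at least one, which gives the required inequality.

The chosen equations share no unknowns, so the chosen solutions combine to some $\sigma_0\in\mathrm{Sol}(S_0)$. Every other equation meets at most one member of $S_0$, and by (4) it shares at most $d/10$ unknowns with that member. Finally, $r\le\alpha N/10$ and $\varphi(S_0)=dr/2\le K$. Hence $S_0$ is closed. $\square$

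Call a state $(S,\sigma)$ *good* if $S\supseteq S_0$ and $\sigma$ extends $\sigma_0$.

**Lemma 4.** *Let $(S,\sigma)$ be a good state such that $\Phi(\mu^\sigma)$ lies in $Q_{t-1}$ and violates the cut of step $t$. Then there is a good state $(S',\sigma')$ with*
$$\varphi(S')\le K-\frac d2,\qquad\mu_i^{\sigma'}(E)>0,\qquad\sum_{k\in I}\mu_k^{\sigma'|E}[g_k]<A. \tag{8}$$

*Proof.* Let $q=\mu^\sigma_i(E)$. Since (5) is negative at $\mu^\sigma$, we have $q>0$. If $q=1$, then $\ell=0$ at $\Phi(\mu^\sigma)$, so this point would violate $s\ge0$. This is impossible on $Q_{t-1}$. As $\mu_i^\sigma$ is uniform on at most $p^d$ solutions, it follows that $q\le1-p^{-d}$.

By (5), (6), and (7),
$$\gamma:=\sum_{k\notin J}\mu_k^\sigma[g_k]<qR. \tag{9}$$
In particular, $R>0$ and $\gamma<R$. Since $\sigma$ extends $\sigma_0$, Lemma 3 shows that the pair $(t,R)$ is not wide. Consider the following two cases.

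(i) $\varphi(S)\le K-d/2$. Take $(S',\sigma')=(S,\sigma)$. The sum in (8) equals $A-R+\gamma<A$.

(ii) $\varphi(S)>K-d/2$. Since $\varphi(S)\le d|S|/2$, we have $|S|>\frac25\alpha N-1$. Call $j\in S$ *exposed* if at least $3d/4$ of its unknowns occur in no other equation of $S$. By Observation 2(i), at most $\frac25|S|$ equations of $S$ are not exposed. From the exposed equations, discard those in $S_0$ and the at most $\Delta^2$ that meet a member of $J$. At least $\alpha N/10$ equations remain.

Give each remaining equation $j$ the *load* $\sum_{k\text{ meets }j}\omega_k$. Since $(t,R)$ is not wide, the loads sum to at most $\Delta\beta N$. So there are two remaining equations $j_1,j_2$ whose loads sum to at most
$$\frac{2\Delta\beta N}{\alpha N/10}=p^{-d}.$$
Let $S'=S\setminus\{j_1,j_2\}$, and let $\sigma'$ be the restriction of $\sigma$ to $V(S')$. Since $j_1$ and $j_2$ are exposed, each has at most $d/4$ unknowns in $V(S')$, and
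$$\varphi(S')\le\varphi(S)-2\cdot\tfrac34d+d\le K-\tfrac d2 .$$
Thus $(S',\sigma')$ is a good state.

No unknown in $V(J)$ has been released, so $q$ and $R$ are unchanged. The distribution $\mu_k^\sigma$ changes only if $k$ meets $j_1$ or $j_2$. Such an equation $k$ is not in $J$ and has $\omega_k\le p^{-d}<1$, so $\max g_k=\omega_kR$. Together with (9), this gives
$$\sum_{k\notin J}\mu_k^{\sigma'}[g_k]\ \le\ \gamma+p^{-d}R\ <\ qR+(1-q)R=R .$$
By (6) and (7), this is the last inequality in (8). $\square$

We can now prove the lower bound.

**Theorem 2.** *For all $p,d,D,\alpha$ there is $c>0$ such that the following holds for all large $N$. If $P$ locally encodes an expanding system of $N$ equations by a map $\Phi$, then the last polytope of every LP derivation of length at most $2^{cN}$ contains a point of $\Phi(\mathcal M)$. In particular, every LP refutation of $P$ has length more than $2^{cN}$, and branch-and-cut needs more than $2^{cN}/n$ operations.*

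*Proof.* Take $(S_0,\sigma_0)$ from Lemma 3. We show by induction on $t$ that $\Phi(\mu^\sigma)\in Q_t$ for every good state $(S,\sigma)$. For $t=0$, this holds because $\mu^\sigma\in\mathcal M$.

Suppose that the claim holds for $t-1$ and fails for $t$. Let $(S',\sigma')$ be given by Lemma 4. Since $\varphi(S'\cup\{i\})\le K$, Observation 2(ii) gives a closed set $S''\supseteq S'\cup\{i\}$. Draw $\tau$ from $\nu^{\sigma'}_{S''}$ conditioned on $E$. Every outcome $(S'',\tau)$ is a good state. We claim that
$$\mathbb E\,\mu_k^\tau=\mu_k^{\sigma'|E}\qquad\text{for all }k\in I. \tag{10}$$

Indeed, either $k\in S''$ or $k$ has an unknown outside $V(S'')$. In both cases, every element of $\mathrm{Sol}(S'')$ has the same number of extensions to $\mathrm{Sol}(S''\cup\{k\})$. Hence drawing $\tau$ and then drawing from $\mu_k^\tau$ produces $\nu^{\sigma'}_{S''\cup\{k\}}$ conditioned on $E$. Lemma 2 with $Y_0=\{i,k\}$ now gives (10).

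At each point $\Phi(\mu^\tau)$ we have $\mu_i^\tau(E)=1$, that is, $\ell=0$. By (5), (10), and (8),
$$\mathbb E\,s(\Phi(\mu^\tau))=\sum_{k\in I}\mu_k^{\sigma'|E}[g_k]-A<0 .$$
However, all points $\Phi(\mu^\tau)$ lie in $Q_{t-1}$ by the induction hypothesis, and $s\ge0$ on $Q_{t-1}$. This contradiction completes the induction. The statement on branch-and-cut follows from Proposition 1. $\square$

We close this section with the scope of Theorem 2. Any inequality that is valid on $\Phi(\mathcal M)$ may be added to $P$ beforehand at no cost. The proof does use the fact that $B$ stays fixed during the derivation, since this is what gives $g_k\ge0$ in (5). The theorem makes no claim about the variant of (1) in which $B$ is replaced by the current relaxation $Q$, or about branching on general disjunctions.

## 4 Applications

In this section, we apply Theorem 2 to three classes of problems. There is $\alpha>0$ such that, for all large $N$, some 24-regular graph $G$ on $N$ nodes has at least $\frac9{10}\cdot24\,|S|$ edges leaving each node set $S$ with $|S|\le\alpha N$. A random regular graph has this property [18].

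Orient $G$, fix a node $v_0$, and introduce an unknown $z_e\in\mathbb F_p$ for each edge. Require that outflow minus inflow equal one at $v_0$ and zero at every other node. We denote this Tseitin system by $\mathrm{Ts}_p(G)$. Summing its equations shows that it has no solution. It satisfies (4) with $d=24$ and $D=2$, since $|V(S)|$ is the average of $24|S|$ and the number of edges leaving $S$.

### 4.1 Matching and even colouring

For a graph $H$, the *matching system* and the *even colouring system* have a binary variable for each edge. Their constraints at a node $v$ are, respectively,
$$\sum_{e\ni v}x_e=1\qquad\text{and}\qquad\sum_{e\ni v}x_e=\frac{\deg(v)}2 .$$
In the first system we assume that the number of nodes is odd. In the second we assume that all degrees are even and the number of edges is odd. In both cases the equations sum to an equation stating that $2\sum_ex_e$ is odd, so one Chvátal–Gomory cut refutes the system.

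**Corollary 1.** *For each of the two systems, there is an infinite family of graphs of bounded degree on which every LP refutation has length $2^{\Omega(h)}$, where $h$ is the number of nodes. The same bound holds on the complete graph $K_h$, for odd $h$ in the first system and for $h\equiv3\pmod4$ in the second.*

*Proof.* We give local encodings of $\mathrm{Ts}_2(G)$.

For matching, replace each node $v$ of $G$ by a clique on the nodes $(e,v)$, $e\ni v$, and add one extra node to the clique of $v_0$. For each edge $e=vw$ of $G$, join $(e,v)$ to $(e,w)$. The resulting graph $H$ has $24N+1$ nodes.

Given $z\in\mathrm{Sol}(v)$, use the joining edge at $(e,v)$ if $z_e=0$. An even number of nodes of the clique of $v$ remain, and we match them by a fixed rule. Let $\Phi(\mu)$ assign to each edge its probability of being used. For a joining edge, the two ends give the same probability. The degree equations hold, so this is a local encoding.

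For even colouring, attach 13 triangles to $v_0$ and 12 triangles to each other node, using two new nodes per triangle. The resulting graph has $48N+3$ edges. Suppose that $v$ has $L$ triangles and $z\in\mathrm{Sol}(v)$. Put $x_e=z_e$ for the edges of $G$ at $v$. The number
$$j=\tfrac12\Big(12+L-\sum_{e\ni v}z_e\Big),$$
with the sum taken in $\mathbb Z$, is an integer in $[0,L]$. In the first $j$ triangles, set the two edges at $v$ to one and the third edge to zero. In the other triangles, do the opposite. All equations at $v$ and at its triangles then hold. Taking probabilities again gives a local encoding.

For $K_h$, take the largest such graph that fits, and fix the remaining edges to constants. For matching, pair up the unused nodes. For even colouring, the remaining edges form a connected graph with even degrees and an even number of edges, and we colour them alternately along an Euler tour. Theorem 2 gives all the bounds. $\square$

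### 4.2 Network design

In the single-source network design problem of [11], a root $r$ sends one commodity to each demand node. At most one capacity module may be installed on each arc, and the installation cost is minimized. The formulation has binary module variables, bounded flow variables for each arc and commodity, flow conservation constraints, and one capacity constraint per arc. Let $P_\theta$ be its linear relaxation together with the constraint that the cost is at most $\theta$. Let $z^*$ denote the optimal value.

**Corollary 2.** *There are infinite families of instances with $O(N)$ arcs and commodities, unit demands, and one module per arc that have the following properties.*

- (i) *In the first family, two MIR cuts raise the linear programming bound to $z^*$, but every LP refutation of $P_{z^*-1}$ has length $2^{\Omega(N)}$.*
- (ii) *In the second family, every LP refutation of $P_{z^*/(1+\varepsilon)}$ has length $2^{\Omega(N)}$, where $\varepsilon>0$ is an absolute constant.*

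*Proof.* Given a family of subsets $W$ of a ground set $U$, put a unit demand at each $j\in U$. Create an arc $(r,W)$ of capacity $|W|$ and cost one for each set $W$, and an arc $(W,j)$ of capacity one and cost zero for each $j\in W$. Then $z^*$ is the minimum size of a cover of $U$.

We install all free modules. To encode a system in $P_\theta$, it then suffices to give event probabilities $x_W$ and affine functions $y_{Wj}$ on $\mathcal M$ such that
$$0\le y_{Wj}\le x_W,\qquad\sum_{W\ni j}y_{Wj}=1,\qquad\sum_Wx_W\le\theta .$$
Here $y_{Wj}$ is the flow along the path $r,W,j$.

(i) Take two disjoint copies of the matching graph $H$ from Corollary 1, and let $h=24N+1$. The elements are their nodes and the sets are their edges. For each copy, the constraints imply $2\sum_Wx_W\ge h$, and rounding gives $\sum_Wx_W\ge(h+1)/2$. This value is attained by the joining edges together with one edge at the extra node. So $z^*=h+1$, and two cuts prove it.

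On the other hand, use the matching encoding in both copies and put $y_{Wj}=x_W$. This encodes $\mathrm{Ts}_2(G)$ in $P_h$.

(ii) There are constants $d,\alpha$ such that, for infinitely many $N$, some sets $V_1,\dots,V_N$ of size $d$ satisfy (4) and use at most $N/12$ unknowns [10]. Split each unknown into as few copies as possible so that each copy occurs at most $12d$ times. This preserves (4) and leaves at most $N/6$ unknowns.

Choose the right-hand sides in $\mathbb F_2$ at random. A fixed assignment violates fewer than $N/4$ equations with probability at most $e^{-N/8}$, and $2^{N/6}e^{-N/8}<1$. So we can fix the right-hand sides such that every assignment violates at least $N/4$ equations.

As in [14], form the graph on the pairs $(i,z)$ with $z\in\mathrm{Sol}(i)$, where two pairs are adjacent if they disagree on a shared unknown. It has bounded degree and $2^{d-1}N$ nodes, and its stable sets have size at most $3N/4$. Let the elements be its edges, and let each node represent the set of its incident edges. Covers are then vertex covers, so $z^*\ge(2^{d-1}-\frac34)N$.

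Put $x_{(i,z)}=1-\mu_i(z)$. The total cost is $(2^{d-1}-1)N$. For an edge $j=ww'$, the agreement of marginals gives $x_w+x_{w'}\ge1$, so we may take $y_{wj}=x_w$ and $y_{w'j}=1-x_w$. This is a local encoding in $P_{z^*/(1+\varepsilon)}$ for $\varepsilon=1/(2^{d+1}-4)$.

Theorem 2 now gives both statements. $\square$

### 4.3 Constraint languages

Let $\mathcal L$ be a finite set of relations on a finite domain $\Omega$. An instance of $\mathrm{CSP}(\mathcal L)$ consists of variables and of constraints $\mathcal R(w_1,\dots,w_k)$ with $\mathcal R\in\mathcal L$. Its *size* is the number of variables plus the number of constraints. Its *convex hull formulation* has binary variables $x_{w,a}$ for $a\in\Omega$, the equations $\sum_ax_{w,a}=1$, and, for each constraint, the condition
$$(x_{w_1},\dots,x_{w_k})\in\operatorname{conv}\{(e_{a_1},\dots,e_{a_k}):(a_1,\dots,a_k)\in\mathcal R\}.$$
Here $x_w=(x_{w,a})_{a\in\Omega}$, and $e_a$ is a unit vector. The language has *bounded width* if local consistency checking at some fixed level refutes all of its unsatisfiable instances. We use two published facts.

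**Fact 1** (see [3]). If $\mathcal L$ has bounded width, then every unsatisfiable instance has a resolution refutation of polynomial length. The initial clauses state that each variable takes exactly one value and that no constraint receives a forbidden tuple.

**Fact 2** ([4]; see [5] for this form). If $\mathcal L$ does not have bounded width, then it pp-constructs the linear equations in three unknowns over some $\mathbb F_p$. This means that there are maps $f:\mathbb F_p\to\Omega^k$ and $f':\Omega^k\to\mathbb F_p$, and for each such equation a formula $\psi$ on three $k$-tuples, with the following properties. The formula is an existentially quantified conjunction of $\mathcal L$-constraints and equalities. The map $f$ sends solutions of the equation to triples satisfying $\psi$, and $f'$ sends triples satisfying $\psi$ to solutions of the equation.

Atserias and Ochremiak [3] showed that bounded width separates the easy from the hard languages for resolution and several other proof systems. The same boundary holds for CS.

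**Theorem 3.** *Let $\mathcal L$ be a finite constraint language on a finite domain, with instances given by their convex hull formulations.*

- (i) *If $\mathcal L$ has bounded width, then every unsatisfiable instance has a box refutation of polynomial length.*
- (ii) *Otherwise, for every large $N$, there is an unsatisfiable instance of size $O(N)$ for which every LP refutation has length $2^{\Omega(N)}$.*

*Proof.* (i) For each initial clause in Fact 1, the formulation has no point at which all literals of the clause vanish. Hence the initial clauses and all resolvents are obtained by operations of type (c). Proposition 1 gives the claim.

(ii) Take $p,f,f'$ from Fact 2, and start from $\mathrm{Ts}_p(G)$. Using partial sums as auxiliary unknowns, split each equation into equations in three unknowns. Replace each unknown by a $k$-tuple of variables. Replace each three-term equation by a copy of its formula $\psi$, with new quantified variables. Finally, identify the variables that are joined by equalities. The resulting instance has size $O(N)$. It is unsatisfiable, because $f'$ would turn a solution into a solution of $\mathrm{Ts}_p(G)$.

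Let $v$ be a node of $G$ and $z\in\mathrm{Sol}(v)$. The assignment $z$ determines the partial sums at $v$. Applying $f$ and fixing witnesses for the quantified variables, we obtain an assignment that satisfies all constraints and equalities arising from $v$. Let $x_{w,a}$ be the $\mu_v$-probability that this assignment gives $w$ the value $a$.

Before the identification, a variable that arises from two nodes depends only on the unknown $z_e$ of their common edge. Its vector $x_w$ is therefore well defined on $\mathcal M$. Two variables joined by an equality receive the same vector, so the definition is compatible with the identification. For each constraint, the vector $(x_{w_1},x_{w_2},\dots)$ is a mixture of feasible tuples. Hence the formulation locally encodes $\mathrm{Ts}_p(G)$, and Theorem 2 applies. $\square$
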